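# Leverage Statistics Compute a Robust M-Estimator: A Distribution-Free Law and Sharp Thresholds for Closed-Form Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage Scores come from a least-squares problem, yet they detect outliers about as well as iterative robust methods. We show that they implicitly compute a robust estimator. For $n$ independent draws from any distribution on $\mathbb R^m$, the scores are given by the Student M-estimator of scatter with $n-m$ degrees of freedom, up to an error controlled by one pairwise coherence parameter. No moment, concentration or conditioning assumption is needed, and arbitrary fixed columns may be added. Away from degenerate scores, small coherence is also necessary. We derive the corresponding law for Symmetric Normalized Coherence Pursuit, whose analysis was open. Finally, we find the exact recovery thresholds of both algorithms for normalized Gaussian outliers of arbitrary covariance. The symmetric method needs a bounded number of inliers per dimension, and the asymmetric method needs an unbounded number.

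## I. Introduction

In column-wise robust PCA, the data matrix is $D=[B\ \ A]$ up to a permutation of its columns. The $n_i$ inliers in $A$ span an $r$-dimensional subspace $\mathcal U$, the $n_o$ outliers in $B$ lie outside it, and the goal is to find $\mathcal U$.

Rahmani and Li [1] gave two algorithms for this problem that need a single singular value decomposition. Asymmetric Normalized Coherence Pursuit (ANCP) ranks the columns by inverse leverage. Its symmetric variant (SNCP) usually does better in their experiments. They proved sufficient conditions for ANCP in five models built from uniform distributions on spheres, and left SNCP unanalyzed.

We ask what these two scores compute on general data. An answer gives necessary conditions as well as sufficient ones, and shows what symmetrization gains.

### A. Summary of Contributions

- We prove that Leverage Scores are determined by a robust M-estimator for every distribution with small pairwise coherence, and we prove a converse (Theorems 3 and 4).
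- The coherence is small for mixtures with bounded kurtosis and enough samples per component. It is also small for Gaussian mixtures with arbitrary covariances and column scalings (Theorem 5).
- We obtain the law of the SNCP scores (Theorem 6). With slightly more than four moments the laws hold for all columns at once, which characterizes exact separation (Theorem 7).
- For normalized Gaussian outliers of arbitrary covariance, we determine the sharp worst-case recovery threshold of each algorithm (Theorem 8).

### B. Notation

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The columns of $D\in\mathbb R^{m\times N}$ are nonzero and are denoted by $d_i$. We put $S=DD^T$. The matrix $P=D^TS^+D$ is the projection onto the row space of $D$, and $\ell_i=P_{ii}$ is the Leverage Score of $d_i$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one.

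## II. Related Work

**Robust PCA.** Coherence Pursuit [2] scores a column by its inner products with the other columns. Innovation Search [3] solves a linear program for each column, and becomes ANCP when its cost is made quadratic [1]. For data in general position, the algorithm of Hardt and Moitra [4] and Tyler's M-estimator [5] recover $\mathcal U$ when $n_i/r>n_o/(m-r)$. This transition is sharp for Tyler's estimator [6].

**M-estimators of scatter.** The Student estimator is classical [7], [8]. For elliptical samples, such estimators are known to behave like reweighted sample covariance matrices [9]. Our result goes in the opposite direction and has no elliptical assumption.

**Random matrix theory.** Leave-one-out arguments, which we also use, give deterministic equivalents for sample covariance matrices [10], including elliptical data [11] and Gaussian mixtures [12]. These results assume that quadratic forms of a column concentrate, possibly given a radius or a class label. For isotropic data, such a condition is necessary for the Marchenko–Pastur law [13]. Reaching the unregularized inverse also requires control of the smallest eigenvalue. Theorem 3 needs neither property.

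Equations of the form (2) below appear heuristically in [14], and rigorously for row sampling with many more samples than dimensions in [15]. Incoherence was used to find the spectra of random submatrices of flat unitary matrices in [16]. A related link between free probability and operator scaling is proved in [17]. To our knowledge, no distribution-free law for Leverage Scores was known when $n$ is comparable to $m$.

## III. Leverage Scores and the Student M-Estimator

The two algorithms of [1] are as follows.

> **ANCP and SNCP**
> 1. Scale every column to unit norm and compute $P$.
> 2. Compute $x_A(i)=1/\ell_i$ for ANCP, or $x_S(i)=\sum_j P_{ij}^2/(\ell_i\ell_j)$ for SNCP.
> 3. Take columns in order of decreasing score until they span $r$ dimensions. Output their span.

Our model allows any distribution, so we absorb the scaling of Step 1 into it.

**Assumption 1.** The matrix $A$ is fixed, arbitrary and possibly empty. The $n$ columns of $B$ are independent draws from a distribution $\mu$. The columns of $A$ and the support of $\mu$ together span $\mathbb R^m$.

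We write $a$ for a column of $A$ and $b$ for a draw from $\mu$. Until Section IV-E the two parts need not be inliers and outliers. For example, $\mu$ can be a mixture of both. For $M\succ0$, define

$$\Psi(M)=AA^T+n\,\mathbb E\frac{bb^T}{1+b^TMb},\qquad p_M(a)=a^TMa,\qquad p_M(b)=\frac{b^TMb}{1+b^TMb}.\tag{1}$$

Let $Q\succ 0$ solve

$$Q^{-1}=\Psi(Q),\tag{2}$$

and put $p=p_Q$. When $A$ is empty, (2) says that $Q^{-1}/(n-m)$ is the Student M-estimator of scatter of $\mu$ with $n-m$ degrees of freedom. That estimator gives the point $b$ a weight proportional to $1-p(b)$.

**Remark 1.** Theorems 3–7 presume that $Q$ exists. For empty $A$ it exists if $n\,\mu(V^c)>\operatorname{codim}V$ for every proper subspace $V$ [8]. It also exists if $AA^T\succ0$, since $\Psi(\cdot)^{-1}$ then maps the order interval $[\epsilon I,(AA^T)^{-1}]$ into itself for small $\epsilon$. In any other case one can append $\sqrt\lambda I$ to $A$ and let $\lambda\to0$. The Leverage Scores converge, and the constants in Theorems 3 and 5 do not depend on $\lambda$.

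An invertible change of coordinates preserves $P$ and $p$, so **we take $Q=I$**, except in Section IV-E and its proof. Put $y(a)=a$ and $y(b)=b/\sqrt{1+|b|^2}$. Then $|y|^2=p$ and

$$AA^T+n\,\mathbb E\,yy^T=I.\tag{3}$$

For independent copies $y,y'$ of $y(b)$, define the *coherence*

$$\kappa=\frac{n^2}{m}\,\mathbb E\langle y,y'\rangle^4 .$$

By (3), $n^2\mathbb E\langle y,y'\rangle^2\le m$, so $\kappa\le1$. Moreover, $\kappa\to0$ exactly when $n^2\,\mathbb P(|\langle y,y'\rangle|>\eta)=o(m)$ for every $\eta>0$. Small coherence thus means that few pairs of random columns are strongly correlated.

The next lemma shows that (2) is stable. Its first part involves no condition number. Put $\mathcal R(M)=M^{1/2}\Psi(M)M^{1/2}-I$, whose eigenvalues do not depend on the coordinates.

**Lemma 1.** *Let $M\succ0$ and $Z=\operatorname{sign}(M-I)$.*

*(i) $\ \mathbb E\sum_i|p_M(d_i)-p(d_i)|\le\operatorname{tr}(Z\mathcal R(M))\le\|\mathcal R(M)\|_1$.*

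*(ii) If $AA^T+n\mathbb E[(1-p)yy^T]\succeq I/2$ and $\|\mathcal R(M)\|\le\eta<1/2$, then $(1-2\eta)I\preceq M\preceq(1-2\eta)^{-1}I$.*

The inliers can be handled without any model.

**Lemma 2.** *For either algorithm and any $\theta>0$, at most $\theta r$ columns of an $r$-dimensional subspace have score at most $\theta$.*

## IV. Theoretical Studies

**Proof Strategy:** The usual approach fixes $S$ and shows that $b^TS^{-1}b$ concentrates over $b$. This fails for general distributions. We fix $b$ instead and use the randomness of $S$. The resulting variance is controlled by $\kappa$, so the mean of a regularized inverse nearly solves (2), and Lemma 1 identifies it. We then remove the regularization using only the monotonicity of Leverage Scores and the fact that they sum to the rank. All proofs are in Section VI.

### A. Arbitrary Distributions

The scores $\ell_i$ sum to at most $m$, and $\mathbb E\sum_ip(d_i)=m$. The natural relative error is therefore

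$$\mathcal E=\frac1m\,\mathbb E\sum_{i=1}^N|\ell_i-p(d_i)|.$$

**Theorem 3.** *Under Assumption 1, $\mathcal E\le C\kappa^{1/36}$.*

The constant is absolute. The distribution may have no moments, $n/m$ is unrestricted, $S$ may be singular, and the outliers may be arbitrarily close to $\mathcal U$.

Some hypothesis is needed. If $\mu$ is uniform on the coordinate vectors, $A$ is empty and $n=2m$, then $p=1/2$ and $\kappa=1/4$. However, $\ell_i$ is the reciprocal of a random multiplicity. The next theorem shows that $\kappa$ is the right parameter.

**Theorem 4.** *Suppose $A$ is empty and $\delta\le p(b)\le1-\delta$ almost surely. Then $\kappa\le C_\delta(\mathcal E+1/m)^{1/8}$. Hence, for fixed $\delta$ and $m\to\infty$, $\mathcal E\to0$ if and only if $\kappa\to0$.*

### B. Structured Distributions

One does not need to know $Q$ to check that $\kappa$ is small.

**Theorem 5.** *Let $\mu=\sum_{c=1}^K\pi_c\mu_c$, where each component is of one of the following types.*

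*(a) It satisfies $\mathbb E\langle u,b\rangle^4\le L(\mathbb E\langle u,b\rangle^2)^2$ for all $u$, its support spans $r_c$ dimensions, and $n\pi_c\ge2Lr_c$.*

*(b) It is the law of $wz$, where $z$ is Gaussian with any mean and covariance, and $w$ is any scalar random variable, possibly dependent on $z$.*

*Then $\kappa\le CK^2\log(2n)/m$ for every $A$.*

Type (b) includes uniform distributions on the spheres of subspaces, noisy Gaussian subspaces and Gaussian clusters, with or without normalization. The angles between the components play no role.

### C. The Symmetric Score

Let $\hat y=y/|y|$. Let $H$ be the unique solution of the linear equation

$$H=\sum_a\hat y\hat y^T+n\,\mathbb E[(1-p)\hat y\hat y^T]+n\,\mathbb E[(y^THy)\,yy^T].$$

Define $x^*(a)=\hat y^TH\hat y$ and $x^*(b)=1+(1-p)\,\hat y^TH\hat y$.

**Theorem 6.** *Under Assumption 1, let $\gamma_\theta$ be the expected fraction of columns with $p(d_i)<\theta m/N$. For every $\theta>0$,*

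$$\frac1N\,\mathbb E\sum_i\big|\ell_i\,x_S(i)-p(d_i)\,x^*(d_i)\big|\le2\gamma_\theta+C\kappa^{1/72}/\theta .$$

This is again a relative error, because $\sum_i\ell_ix_S(i)=N$. The formula explains the effect of symmetrization. For a random column of small leverage, the ANCP score is about $|b|^{-2}$. Its SNCP score is about $1+\hat y^TH\hat y$, which depends only on its direction.

### D. Exact Separation

Exact recovery requires control of every column.

**Assumption 2.** For fixed $q>4$ and $L$, we have $\mathbb E|\langle u,b\rangle|^q\le L^{q/4}(\mathbb E\langle u,b\rangle^2)^{q/2}$ for all $u$. Also $m\to\infty$, $N=O(n)$, and $n\ge C_0Lm$ for a large absolute constant $C_0$.

**Theorem 7.** *Under Assumptions 1 and 2, $\max_i|\ell_i/p(d_i)-1|\to0$ in probability. If $p$ varies by a bounded factor over the columns of $A$ and the support of $\mu$, then also $\max_i|x_S(i)/x^*(d_i)-1|\to0$ in probability.*

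So the scores separate inliers from outliers exactly when $1/p$ or $x^*$ does, up to a relative margin of $o(1)$.

For example, let the outliers be uniform on the sphere and let the inliers form a unit-norm tight frame of $\mathcal U$. Fix $\alpha=r/m<1$, $k=n_i/r$, and any sufficiently large $n/m$. In the original coordinates, take $M=(AA^T+zI)^{-1}$, where

$$z=\frac{n/m}{1+t},\qquad t=\frac\alpha{k+z}+\frac{1-\alpha}z .$$

Then $b^TMb\to t$, so $\|\mathcal R(M)\|\to0$. By Lemma 1(ii) and Theorem 7, the ANCP scores tend to $k+z$ for inliers and to $1+1/t$ for outliers. The difference is at least $(1-\alpha)k-1$. Recovery is therefore exact when $n_i/r>m/(m-r)$, however large the constant $n/m$ is.

### E. Gaussian Outliers with Arbitrary Covariance

When the outliers have a dominant direction, Step 1 creates heavy tails and Assumption 2 can fail. The two algorithms then behave very differently.

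**Assumption 3.** The inliers are $n_i\ge r$ fixed unit vectors in $\mathcal U$, any $r$ of which are independent. The $n=n_o$ outliers are $z_j/|z_j|$ for independent $z_j\sim\mathcal N(0,\Sigma)$, with $\operatorname{tr}\Sigma=1$. The projection of $z_j$ onto $\mathcal U^\perp$ has covariance of rank $s$. We let $r\to\infty$, $r\log s=o(s)$ and $n/s\to\beta\in(1,\infty)$.

Put $R_j=|z_j|^2$, and let $R$ have the same law. With $g\sim\mathcal N(0,1)$, define $\tau$, $\rho$ and $\xi>0$ by

$$\mathbb E\frac{\tau}{\tau+R}=\frac1\beta,\qquad \rho=\frac{1-1/\beta}{\mathbb E[\tau R/(\tau+R)^2]},\qquad \mathbb E\frac{\xi^2}{\xi^2+g^2}=\frac1\beta .$$

The thresholds for ANCP and SNCP are

$$\theta_A=\frac{2\log n}{\xi^2},\qquad\theta_S=2+\frac{2(\beta-1)}{1-(\beta-1)\xi^2}.$$

**Theorem 8.** *Under Assumption 3, the following hold.*

*(i) W.h.p., every outlier satisfies*

$$x_A(j)=(1+o(1))\Big(1+\frac{R_j}\tau\Big),\qquad x_S(j)=1+\frac{\rho R_j}{\tau+R_j}+o(n_i/r).$$

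*(ii) Fix $\eta>0$ and let $\theta$ be the threshold of either algorithm. If $n_i/r\ge(1+\eta)\theta$, that algorithm recovers $\mathcal U$ exactly w.h.p., for every $\Sigma$ and every choice of inliers. If $n_i/r\le(1-\eta)\theta$, it fails w.h.p. for some $\Sigma$ and some inliers.*

*(iii) $2\beta\le\theta_S\le2\beta+2$, whereas $\theta_A\ge2\beta(\beta-1)\log n$.*

Unlike the conditions in [1], these thresholds do not involve the distance from the outliers to $\mathcal U$. SNCP needs about twice as many inliers per dimension as the value $n_o/s$ of the iterative Tyler estimator. ANCP needs about the square of that value, times a logarithm.

## V. Conclusion

One singular value decomposition evaluates the weights of a robust M-estimator whenever the random columns are pairwise incoherent. This identifies both closed-form scores for general data. For Gaussian outliers, symmetrization turns an unbounded recovery threshold into a bounded one.

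The exponents in Theorems 3, 4 and 6 are unlikely to be optimal. Theorem 8 concerns these two algorithms and is not a lower bound for other methods. Its extension to $r$ proportional to $s$ remains open.

## References

[1] M. Rahmani and P. Li, "Closed-form, provable, and robust PCA via leverage statistics and innovation search," arXiv:2106.12190, 2021.

[2] M. Rahmani and G. Atia, "Coherence pursuit: Fast, simple, and robust principal component analysis," *IEEE Trans. Signal Process.*, 2017.

[3] M. Rahmani and P. Li, "Outlier detection and data clustering via innovation search," arXiv:1912.12988.

[4] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[5] T. Zhang, "Robust subspace recovery by Tyler's M-estimator," *Inf. Inference*, 2016.

[6] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

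[7] J. Kent and D. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, 1991.

[8] L. Dümbgen, M. Pauly and T. Schweizer, "M-functionals of multivariate scatter," *Stat. Surv.*, 2015.

[9] R. Couillet, F. Pascal and J. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *J. Multivariate Anal.*, 2015.

[10] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.

[11] N. El Karoui, "Concentration of measure and spectra of random matrices," *Ann. Appl. Probab.*, 2009.

[12] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," *ESAIM Probab. Stat.*, 2016.

[13] P. Yaskov, "Necessary and sufficient conditions for the Marchenko–Pastur theorem," *Electron. Commun. Probab.*, 2016.

[14] D. Malzahn and M. Opper, "A variational approach to learning curves," *NIPS*, 2001.

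[15] C. Niu, Z. Liao, Z. Ling and M. Mahoney, "Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton," *ICML*, 2025.

[16] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, 2011.

[17] T. Mai and R. Speicher, "Fuglede–Kadison determinants of matrix-valued semicircular elements and capacity estimates," arXiv:2406.15922, 2024.

[18] R. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Relat. Fields*, 2016.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[20] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, 2001.

[21] Z. Birnbaum, "An inequality for Mill's ratio," *Ann. Math. Statist.*, 1942.

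## VI. Proofs

Theorems 3, 4 and 6 use only the Sherman–Morrison formula and the Efron–Stein inequality as outside tools. The other proofs also use the following facts.

- **(F1)** [18] Suppose $\mathbb E\langle u,b\rangle^4\le L(\mathbb E\langle u,b\rangle^2)^2$ for all $u\in\mathbb R^m$. With probability at least $1-\delta$, a sample of size $n$ satisfies $\sum_j b_jb_j^T\succeq\big(1-C\sqrt{L(m+\log(2/\delta))/n}\big)\,n\mathbb E\,bb^T$.
- **(F2)** [19] For a standard Gaussian vector $g$ and $W\succeq0$, we have $|g^TWg-\operatorname{tr}W|\le2\|W\|_F\sqrt t+2\|W\|t$ with probability at least $1-2e^{-t}$.
- **(F3)** [20] For $k\ge m$, a standard Gaussian $m\times k$ matrix has smallest singular value at least $\sqrt k-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.
- **(F4)** [21] For $\xi>0$, the Mills ratio $v=e^{\xi^2/2}\int_\xi^\infty e^{-t^2/2}dt$ satisfies $v^2+\xi v\ge1$.

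### A. Proof of Lemma 1

(i) Since $Z$ commutes with $M$ and $\Psi(I)=I$,

$$\operatorname{tr}(Z\mathcal R(M))=\sum_aa^T|M-I|a+n\,\mathbb E\left[\frac{b^TZMb}{1+b^TMb}-\frac{b^TZb}{1+|b|^2}\right].$$

Each term of the first sum is at least $|p_M(a)-p(a)|$. For the bracket, use an eigenbasis of $M$, with eigenvalues $t_k$ and signs $z_k=\operatorname{sign}(t_k-1)$. Add an index $0$ with $t_0=1$, $z_0=0$ and $b_0=1$. The bracket equals

$$\frac{\sum_{0\le k<l}(z_k-z_l)(t_k-t_l)\,b_k^2b_l^2}{(1+b^TMb)(1+|b|^2)}.$$

Every term in the numerator is nonnegative, and the terms with $k=0$ sum to $b^T|M-I|b$. So the bracket is at least $|p_M(b)-p(b)|$.

(ii) The map $\Psi$ is decreasing, and

$$t\Psi(tI)=I+(t-1)\left[AA^T+n\,\mathbb E\frac{yy^T}{1+t|b|^2}\right].$$

By hypothesis, the bracket is at least $I/(2\max(1,t))$.

Suppose the smallest eigenvalue $t$ of $M$ is below $1$. Test $(1-\eta)M^{-1}\preceq\Psi(M)\preceq\Psi(tI)$ on its eigenvector. This gives $1-t\le2\eta$. If the largest eigenvalue $t$ exceeds $1$, the same test of $\Psi(tI)\preceq\Psi(M)\preceq(1+\eta)M^{-1}$ gives $1-1/t\le2\eta$. ∎

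### B. Proof of Lemma 2

Let $J$ index these columns. The vectors $v_j=(S^+)^{1/2}d_j$, $j\in J$, span at most $r$ dimensions and satisfy $\sum_Jv_jv_j^T\preceq I$. For ANCP, $|J|/\theta\le\sum_J\ell_j\le r$. For SNCP,

$$\theta|J|\ge\Big\|\sum_Jv_jv_j^T/\ell_j\Big\|_F^2\ge|J|^2/r.\qquad∎$$

### C. Proof of Theorem 3

**Step 1: a regular model.** Suppose first that $AA^T\succeq\lambda I$ and $p(b)\le1-\lambda$. The latter means $1+|b|^2\le1/\lambda$. We show that

$$\mathcal E\le10\lambda^{-4}\kappa^{1/4}.\tag{4}$$

Let $G=S^{-1}$, let $G_0$ be the inverse with one random column removed, and put $M=\mathbb EG_0$. Every inverse obtained by removing random columns has norm at most $1/\lambda$.

Let $\nu$ be the sum of unit masses at the fixed columns and $n$ times the law of $y(b)$. Then $\int yy^Td\nu=I$. Define

$$T=n\,\mathbb E\,y^{\otimes4},\qquad T'=\int y^{\otimes4}|y|^{-2}\,d\nu .$$

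We have $\|T\|_F^2=\kappa m$ and $\|T'\|_F^2\le\iint\langle y,y'\rangle^2d\nu\,d\nu=m$.

Fix a vector $v$, a matrix $Z$ with $\|Z\|\le1$, and $G'\in\{G,G_0\}$. Let $G''$ omit one more random column than $G'$. Efron–Stein and Sherman–Morrison give

$$\operatorname{Var}(v^TZG'v)\le n\,\mathbb E\big[(v^TZG''b)^2(v^TG''b)^2\big],$$

where $b$ is independent of $G''$. Therefore

$$\int\frac{\operatorname{Var}(v^TZG'v)}{|v|^2}\,d\nu(v)\le\lambda^{-2}\,\mathbb E\big\langle T',\big((ZG'')^{\otimes2}\otimes G''^{\otimes2}\big)T\big\rangle\le\lambda^{-6}m\sqrt\kappa .$$

To compare the two means, note that $M-\mathbb EG\succeq0$ has trace at most $\lambda^{-3}\mathbb E|y|^2$. Also $\mathbb E|y|^2\le(m\,\mathbb E\langle y,y'\rangle^2)^{1/2}\le m\kappa^{1/4}$. Using Cauchy–Schwarz and the bound $\int|v^TWv|\,d\nu\le\|W\|_1$, we obtain

$$\int\mathbb E\,|v^TZ(G'-M)v|\,d\nu(v)\le\Delta:=2\lambda^{-3}m\kappa^{1/4}.\tag{5}$$

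Now take $Z=\operatorname{sign}(M-I)$. The identity $GS=I$ gives

$$\operatorname{tr}Z=\sum_a\mathbb E\,a^TZGa+n\,\mathbb E\frac{b^TZG_0b}{1+b^TG_0b},$$

with $b$ independent of $G_0$. Replace $G$ and $G_0$ by $M$. Since $|b^TZMb|\le b^TMb$, the fraction changes by at most $|b^TZ(G_0-M)b|+|b^T(G_0-M)b|$. Hence (5) gives $\operatorname{tr}(Z\mathcal R(M))\le3\Delta/\lambda$.

Inequality (5) with $Z=I$ also gives $\mathbb E\sum_i|\ell_i-p_M(d_i)|\le2\Delta/\lambda$. Lemma 1(i) now proves (4).

**Step 2: the general model.** Let $\lambda\le1/4$. Shrink every column so that its vector $y$ is multiplied by $\sqrt{1-\lambda}$, and append the fixed columns of $\sqrt\lambda I$. By (3), the new model still has $Q=I$. It satisfies the hypotheses of Step 1, and its coherence is at most $\kappa$.

Let $\tilde\ell_i$ and $\tilde p_i$ be the scores of the new model. On the original columns, $\tilde p=(1-\lambda)p$. The total error $X=\sum|\tilde\ell_i-\tilde p_i|$ satisfies $\mathbb EX\le10\lambda^{-4}m\kappa^{1/4}$. We undo the modification in three moves.

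*First, restore the heavy columns.* Let $J$ index the random columns with $p>1-\sqrt\lambda$, so that $\mathbb E|J|\le2m$. Restoring their lengths can only lower each score outside $J$, and the total stays equal to $m$. Put $Y=\sum_J(1-\tilde\ell_j)$.

The total decrease outside $J$ is at most $Y$. The new scores in $J$ fall short of $1$ by at most $Y$ in total, so they differ from the old ones by at most $2Y$. The whole change is at most $3Y\le3(2\sqrt\lambda|J|+X)$.

*Second, restore the other columns.* The squared length of a random column is multiplied by

$$1+\frac{\lambda}{(1-\lambda)(1-p)}\le1+2\sqrt\lambda ,$$

and that of a fixed column by $1/(1-\lambda)$. Every score changes by a factor of at most $1+2\sqrt\lambda$. The whole change is at most $2\sqrt\lambda\,m$.

*Third, delete the appended columns.* Their scores have not increased, so they total at most $\lambda m+X$. Deletion can only raise the remaining scores, whose sum stays at most $m$. The whole change is at most $\lambda m+X$.

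Thus $\mathcal E\le C(\sqrt\lambda+\lambda^{-4}\kappa^{1/4})$. Take $\lambda=\kappa^{1/18}$. If this exceeds $1/4$, use the trivial bound $\mathcal E\le2$. ∎

### D. Proof of Theorem 4

Constants in this proof depend on $\delta$. We have $n\asymp m$ and $|b|^2\le1/\delta$. Put $\lambda=(\mathcal E+1/m)^{1/2}$, which we may assume is at most $1$.

Let $G=(S+\lambda I)^{-1}$, and let $G_1$ and $G_{12}$ omit the indicated columns. Write $p_1=p(b_1)$, $f=b_1^TG_1b_1$ and $\ell'=f/(1+f)\le\ell_1$. Then

$$f-|b_1|^2=(\ell'-p_1)(1+f)(1+|b_1|^2).$$

Since $f\le C/\lambda$, the positive part of this quantity has mean at most $C\mathcal E/\lambda\le C\lambda$. Hence $\mathbb E\operatorname{tr}G_1=n\,\mathbb E[(1-p_1)f]\le Cm$. Regularization lowers the total leverage by at most $\lambda\operatorname{tr}G$, so $\mathbb E|\ell'-p_1|\le C\lambda$. This bounds the negative part too, and so

$$\mathbb E\big|f-|b_1|^2\big|\le C\lambda,\qquad\mathbb E\operatorname{tr}G_1=m+O(\lambda m).\tag{6}$$

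The same estimates hold with regularization $2\lambda$. The two traces differ by at least $\frac\lambda2\operatorname{tr}G_1^2$. Thus $\mathbb E\operatorname{tr}G_1^2\le Cm$, and $\mathbb E|G_1b_1|^2\le C$.

Let $W=n^2\,\mathbb E[\langle y,y'\rangle^3yy'^T]$. Then $\operatorname{tr}W=\kappa m$, and $\|W\|\le1$ by (3) and Cauchy–Schwarz. From $G(S+\lambda I)=I$,

$$\kappa m=\lambda\,\mathbb E\operatorname{tr}WG+n\,\mathbb E[(1-\ell')\,b_1^TWG_1b_1].$$

Replacing $\ell'$ by $p_1$ costs $O(\sqrt\lambda\,m)$ by Cauchy–Schwarz, and turns the last term into $\mathbb E\operatorname{tr}WG_1$. Also $\|G_{12}-G_1\|_1\le1/\lambda\le\lambda m$. With $\zeta=\langle y_1,y_2\rangle$, we conclude that

$$\kappa\le Cn\,\mathbb E\big[\zeta^2\,|b_1^TG_{12}b_2|\big]+C\sqrt\lambda.\tag{7}$$

Put $f_j=b_j^TG_{12}b_j$. Sherman–Morrison gives $(b_1^TG_{12}b_2)^2=(1+f_2)(f_1-f)$. Since $\mathbb E(f_1-f)\le C/(\lambda n)\le C\lambda$, the first bound in (6) also holds for $f_1$. Averaging over $y_2$ and over $y_1$, respectively, gives

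$$n\,\mathbb E\big[\zeta^2\,\big|f_1-|b_1|^2\big|\big]\le C\lambda,\qquad n\,\mathbb E[\zeta^2(1+f_2)]\le C.$$

The sum $\sum_{j\ge2}\langle y_1,y_j\rangle^2$ has second moment at most $2$, and $(|b_1|^2-f)_+$ is bounded. Exchangeability, Cauchy–Schwarz and (6) give $n\,\mathbb E[\zeta^2(|b_1|^2-f)_+]\le C\sqrt\lambda$.

Therefore $n\,\mathbb E[\zeta^2(f_1-f)]\le C\sqrt\lambda$. Cauchy–Schwarz in (7) yields $\kappa\le C\lambda^{1/4}$. ∎

### E. Proof of Theorem 5

Both types are preserved by linear maps. Put $n_c=n\pi_c$ and $T_c=n_c\mathbb E_{\mu_c}y^{\otimes4}$. Then $\sqrt{\kappa m}\le\sum_c\|T_c\|_F$, so we can treat one component at a time. Each satisfies $n_c\mathbb E\,yy^T\preceq I$.

*Type (a).* Let $\Sigma=\mathbb E\,bb^T$ and $t=\operatorname{tr}\Sigma$. By Minkowski's inequality, $\mathbb E(b^TWb)^2\le L(\operatorname{tr}W\Sigma)^2$ for $W\succeq0$. By Cauchy–Schwarz,

$$\mathbb E\langle u,y\rangle^2\ge\frac{(\mathbb E\langle u,b\rangle^2)^2}{\mathbb E[\langle u,b\rangle^2(1+|b|^2)]}\ge\frac{u^T\Sigma u}{1+Lt}.$$

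Taking traces gives $t/(1+Lt)\le r_c/n_c\le1/(2L)$. Hence

$$Lt\le1,\qquad\Sigma\preceq2\,\mathbb E\,yy^T\preceq2I/n_c.\tag{8}$$

So $\|T_c\|_F\le n_c(\mathbb E\langle b,b'\rangle^4)^{1/2}\le n_cL\operatorname{tr}\Sigma^2\le4Lr_c/n_c\le2$.

*Type (b).* Let $k=\lceil C\log(2n)\rceil$. If $k\ge m$, then $\|T_c\|_F^2\le k$ already. Otherwise, let $\sigma$ be the $k$-th largest eigenvalue of the covariance of $z$. Let $V$ be spanned by the mean and the top $k$ eigenvectors. Subscripts $1$ and $2$ denote projections onto $V$ and $V^\perp$.

By Anderson's inequality and (F2), $|z_1|^2\ge\sigma k/2$ except with probability $n^{-2}$. The vector $z_2$ is centered with covariance at most $\sigma I$, and $|y'|\le1$. So $\langle z_2,y'\rangle^2\le\sigma k/2$ except with probability $n^{-2}$. Since $y$ is a scalar multiple of $z$, the two events together imply $\langle y_2,y_2'\rangle^2\le|y_1|^2$. Thus

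$$n_c^2\,\mathbb E\langle y_2,y_2'\rangle^4\le n_c^2\,\mathbb E\big[|y_1|^2\langle y_2,y_2'\rangle^2\big]+2\le n_c\mathbb E|y_1|^2+2\le k+3.$$

Also $n_c^2\mathbb E\langle y_1,y_1'\rangle^4\le n_c^2\mathbb E\langle y_1,y_1'\rangle^2\le k+1$. Hence $\|T_c\|_F^2\le Ck$. ∎

### F. Proof of Theorem 6

The linear map $\Phi(W)=n\,\mathbb E[(y^TWy)yy^T]$ preserves positivity. It satisfies

$$I-\Phi(I)=AA^T+n\,\mathbb E[(1-p)yy^T]\succ0 .$$

So $\mathrm{id}-\Phi$ is invertible, and its inverse preserves positivity. For a nonnegative function $h$ of the columns, define

$$H_h=(\mathrm{id}-\Phi)^{-1}\Big(\sum_ah\,aa^T+n\,\mathbb E[(1-p)h\,yy^T]\Big),$$

$$k_h(a)=a^TH_ha,\qquad k_h(b)=p^2h+(1-p)\,y^TH_hy .$$

The map $h\mapsto k_h$ is linear and positive. We have $H_1=I$, $k_1=p$ and $k_{1/p}=p\,x^*$. Taking the trace of the equation for $H_h$ gives

$$\mathbb E\sum_ik_h(d_i)=\mathbb E\sum_ip(d_i)h(d_i).\tag{9}$$

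Suppose $0\le h\le1$ and $0<t\le1/2$. Multiply each column by $\sqrt{1+th}$, and mark the new model by the index $t$. Expanding the inverse shows that its Leverage Scores are

$$\ell_i(t)=\ell_i+t\Big(\ell_ih(d_i)-\sum_jP_{ij}^2h(d_j)\Big)+O(t^2\ell_i).\tag{10}$$

The increasing map $\Psi_t(\cdot)^{-1}$ preserves the interval $[I/(1+t),I]$, so it has a fixed point $Q_t$ there. The new vector $y_t$ is $Q_t^{1/2}y$ times a scalar of size at most $2$. Hence $\kappa_tm\le C\langle T,Q_t^{\otimes4}T\rangle\le C\kappa m$, where $T=n\mathbb E\,y^{\otimes 4}$.

Take $M=I-tH_h$, and note that $0\preceq H_h\preceq I$. The coefficient of $yy^T$ in the random part of $\Psi_t(M)$ is

$$\Big(\frac{1-p}{1+th}+p-t\,y^TH_hy\Big)^{-1}=1+t\big((1-p)h+y^TH_hy\big)+O(t^2).$$

So $\Psi_t(M)=I+tH_h+O(t^2)$ in spectral norm. In the new model, it follows that

$$\|\mathcal R_t(M)\|=O(t^2),\qquad p_{t,M}=p+t(ph-k_h)+O(t^2p).\tag{11}$$

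Apply Theorem 3 to both models and Lemma 1(i) to the new one. Comparing (10) with (11) and taking $t=\kappa^{1/72}/2$ gives

$$\mathbb E\sum_i\Big|\sum_jP_{ij}^2h(d_j)-k_h(d_i)\Big|\le Cm\,(\kappa^{1/36}/t+t)\le Cm\,\kappa^{1/72}.\tag{12}$$

Finally, take $h=\min\big(1/p,\,N/(\theta m)\big)$. By linearity, the error in (12) is at most $CN\kappa^{1/72}/\theta$. Since $\sum_iP_{ij}^2=\ell_j$, replacing $h(d_j)$ by $1/\ell_j$ costs at most

$$\mathbb E\sum_j|1-\ell_jh(d_j)|\le N\gamma_\theta+N\mathcal E/\theta .$$

By (9), replacing $k_h$ by $k_{1/p}$ costs at most $N\gamma_\theta$. ∎

### G. Proof of Theorem 7

The bounds (8) hold with $n_c=n$. Cauchy–Schwarz gives

$$\mathbb E[(1-p)\langle u,y\rangle^2]\ge\frac{(\mathbb E\langle u,y\rangle^2)^2}{\mathbb E\langle u,b\rangle^2}\ge\tfrac12\,\mathbb E\langle u,y\rangle^2 ,$$

so Lemma 1(ii) is available. By (F1) and (3), $S\succeq I/2$ w.h.p. The same holds when one given random column is removed.

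Fix a small $\lambda>0$. Let $G=(S+\lambda I)^{-1}$, let $G_0$ omit one random column, and put $M=\mathbb EG_0$. Then $M\preceq3I$ for large $m$, and $\|M-\mathbb EG\|\le2/(\lambda^2n)$.

For a unit vector $u$, removing a column changes $u^TGu$ or $u^TG_0u$ by at most $(u^TG''b)^2$, where $G''$ is independent of $b$. This has $L^{q/2}$ norm $O(1/n)$, with a constant depending on $\lambda$ and $L$. Burkholder's inequality for the column-exposure martingale gives

$$\|u^T(G'-M)u\|_{L^{q/2}}=O(n^{-1/2}),\qquad G'\in\{G,G_0\}.\tag{13}$$

Consider the identity

$$I=\mathbb EG\,(\lambda I+AA^T)+n\,\mathbb E\frac{G_0bb^T}{1+b^TG_0b}.$$

Tested on unit vectors $u$ and $v$, replacing the denominator by $1+b^TMb$ costs at most

$$n\,\|u^TG_0b\|_{L^4}\,\|b^Tv\|_{L^4}\,\|b^T(G_0-M)b\|_{L^2}=O(n^{-1/2}).$$

Thus $M(\lambda I+\Psi(M))=I+o(1)$, and $\|\mathcal R(M)\|\le3\lambda+o(1)$. Lemma 1(ii) gives $\|M-I\|\le C\lambda$.

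Apply (13) in the direction of each column, using $G$ for a fixed column and the leave-one-out inverse for a random one. A union bound succeeds because $Nn^{-q/4}\to0$. So w.h.p. every regularized score is $(1+O(\lambda))p(d_i)$. Since $S\succeq I/2$, removing the regularization changes each score by a factor of at most $1+2\lambda$. Letting $\lambda\to0$ proves the first claim.

For SNCP, take $h=p_{\min}/p$ and a fixed small $t$ in the preceding proof. The rescaled model satisfies the moment condition with $4L$ in place of $L$, which the choice of $C_0$ accommodates. Apply the first claim to both models, and combine (10), (11) and Lemma 1(ii). Uniformly in $i$,

$$\Big|\sum_jP_{ij}^2h(d_j)-k_h(d_i)\Big|\le\big(O(t)+o(1)/t\big)\,p(d_i).$$

Positivity gives $k_h\ge p\min h\ge cp$. Let $t\to0$, and use $\ell_j=(1+o(1))p(d_j)$. ∎

### H. Proof of Theorem 8

Constants in this proof depend only on $\beta$. All estimates hold w.h.p., simultaneously over the indices. We work in the span of the data, which has dimension $r+s$.

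**Part (i).** Write $z_j=\Sigma^{1/2}g_j$. For a set $J$ of at most two outliers, let $G_J$ be the inverse of $S$ without them, and put $\Gamma_J=\Sigma^{1/2}G_J\Sigma^{1/2}$. We drop the index when $J$ is empty.

For a large constant $C_1$, at most $2n/C_1$ outliers have $R_j>C_1$. Apply (F3), with a union bound over the set formed by these outliers and $J$. This gives $G_J^{-1}\succeq cn\Sigma$, so $\|\Gamma_J\|\le C/n$.

The difference $\Gamma_J-\Gamma$ has rank at most two. With $\hat\tau=\operatorname{tr}\Gamma\le C$, (F2) therefore gives $g_j^T\Gamma_Jg_j=\hat\tau+o(1)$ for $j\in J$. Sherman–Morrison gives

$$\ell_j=\frac{g_j^T\Gamma_jg_j}{g_j^T\Gamma_jg_j+R_j}.$$

The total leverage of the outliers lies in $[s,s+r]$. Also $\mathbb ER=1$ and $\mathbb P(R\le t)\le e\,\mathbb Ee^{-R/t}\le C\sqrt t$. Uniform convergence of the empirical distribution of the $R_j$ now forces $\hat\tau=\tau+o(1)$, with $c\le\tau\le C$. This proves the formula for $x_A$.

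We record two consequences. First, $\min_j\ell_j\ge c/\log n$ over the outliers, by (F2). Second, $\operatorname{tr}\Gamma^2\ge c/n$, so (F2) gives $g_j^T\Gamma_J^2g_j=(1+o(1))\operatorname{tr}\Gamma^2$ for $j\in J$.

For an outlier $i$ and any other column $j$, let $c_{ij}$ be their cosine in the inner product $G_i$. Sherman–Morrison gives

$$\frac{P_{ij}^2}{\ell_i\ell_j}=\frac{(1-\ell_i)\,c_{ij}^2}{1-\ell_i\,c_{ij}^2}\le c_{ij}^2.\tag{14}$$

Given the other columns, $c_{ij}(g_i^T\Gamma_ig_i)^{1/2}$ is a centered Gaussian with variance at most $\|\Gamma_i\|$. So $c_{ij}=o(1)$ for all pairs of outliers. By (F2), the inliers together contribute at most $Cn_i\log n/n=o(n_i/r)$ to $x_S(i)$.

The sum of $c_{ij}^2$ over the other outliers is $g_i^TW_ig_i/g_i^T\Gamma_ig_i$, where

$$W_i=\sum_{j\ne i}\frac{\Sigma^{1/2}G_ib_jb_j^TG_i\Sigma^{1/2}}{b_j^TG_ib_j}\preceq C(\log n)\,\Gamma_i .$$

By (F2), this sum equals $\operatorname{tr}W_i/\tau+o(1)$. Put $p_j=\tau/(\tau+R_j)$. Applying Sherman–Morrison to each $b_j$ gives

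$$\operatorname{tr}W_i=(1+o(1))\,\frac{\operatorname{tr}\Gamma^2}{\tau}\sum_j(1-p_j).$$

To find $\operatorname{tr}\Gamma^2$, use the identity $\hat\tau=\sum_kd_k^TG\Sigma Gd_k$. The inliers contribute at most $r\|\Gamma\|=o(1)$ to it. Hence

$$\tau=(1+o(1))\,\frac{\operatorname{tr}\Gamma^2}{\tau}\sum_jp_j(1-p_j).$$

Dividing the last two displays gives $\operatorname{tr}W_i/\tau=\rho+o(1)$. Now (14) proves the formula for $x_S$.

**The worst covariance, and Part (iii).** The variable $R$ is a convex combination of independent copies of $g^2$. Jensen's inequality therefore gives $\tau\ge\xi^2$.

Put $p=\tau/(\tau+R)$ and $\varphi(t)=\mathbb Ee^{-tR/\tau}$. Let $p_*$ and $\varphi_*$ be the same quantities for $R=g^2$ and $\tau=\xi^2$. Then

$$\mathbb Ep=\int_0^\infty e^{-t}\varphi(t)\,dt,\qquad\mathbb Ep^2=\int_0^\infty te^{-t}\varphi(t)\,dt .$$

If $\sigma_k$ are the eigenvalues of $\Sigma$, then $\varphi^{-2}=\prod_k(1+2\sigma_kt/\tau)$ is convex. The function $\varphi_*^{-2}$ is affine and has the same value at $0$. So $\varphi-\varphi_*$ changes sign at most once, from positive to negative. Since $\mathbb Ep=\mathbb Ep_*$, it follows that $\mathbb Ep^2\le\mathbb Ep_*^2$.

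Gaussian integration by parts in $\mathbb E[g\cdot gp_*]$ gives $2\,\mathbb Ep_*^2=1/\beta+\xi^2(1-1/\beta)$. Consequently

$$\rho=\frac{1-1/\beta}{1/\beta-\mathbb Ep^2}\le\theta_S-2,$$

with equality when $R=g^2$.

The integral above also gives $1/\beta=\mathbb Ep_*=\xi v$, where $v$ is the Mills ratio at $\xi$. So (F4) becomes $\beta(\beta-1)\xi^2\le1$. This proves (iii).

**Part (ii), success.** By (F2), $\max_jR_j\le(2+o(1))\log n$. For either algorithm, every outlier therefore has score at most $(1+o(1))(\theta-1)+o(n_i/r)$. If $n_i/r\ge(1+\eta)\theta$, Lemma 2 leaves at least $r$ inliers above this level. The $r$ highest-ranked columns are then inliers, and they span $\mathcal U$.

**Part (ii), failure.** Let the range of $\Sigma$ be orthogonal to $\mathcal U$. Give $\Sigma$ one eigenvalue $1-1/s$ and $s-1$ further equal positive eigenvalues. Then $P$ is block diagonal, $R$ converges in law to $g^2$, and $\max_jR_j=(2+o(1))\log n$. By (i), the largest outlier score is $(1+o(1))(\theta-1)$.

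Let $n'=\max(r-1,\,n_i-r+1)$. Place $n'$ inliers as a unit-norm tight frame of a hyperplane of $\mathcal U$. Place the remaining inliers, of which there are between $1$ and $r-1$, on its normal in $\mathcal U$.

Under both algorithms the frame vectors have score $n'/(r-1)$. When $n_i/r\le(1-\eta)\theta$, this is below the largest outlier score by a fixed factor. A sufficiently small perturbation within $\mathcal U$ makes every $r$ inliers independent and preserves this gap. Fewer than $r$ inliers then precede the first outlier, so the output is not $\mathcal U$. ∎
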